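\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\mf}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Index Sets for which the Proximal Point Method Converges for Maxima of Tame Families on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the proximal point method on a Hadamard manifold for $f=\max_{\tau\in T}\varphi(\cdot,\tau)$. Here $T\subset\R$ is an arbitrary compact set, and $\varphi$ is $C^2$ and locally definable in a fixed polynomially bounded o-minimal structure. We determine the sets $T$ for which every bounded proximal sequence converges, for all such $\varphi$ and all parameters bounded away from $0$ and $\infty$. The answer is a nonresonance condition on the endpoints of the gaps of $T$. It is also equivalent to a one-sided \L{}ojasiewicz inequality for all these functions. The condition holds for some sets with infinitely many components, for which $f$ need not be definable in any o-minimal structure. It fails for every infinite set with empty interior. Whenever it fails, the exact method diverges on a Euclidean space for a suitable $\varphi$, starting point and sequence of parameters.
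\end{abstract}

\section{Introduction}

Let $M$ be a Hadamard manifold with distance $d$. The proximal point method for minimizing $f:M\to\R$ generates a sequence by
\begin{equation}\label{ppm}
p^{k+1}\in\argmin_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\},\qquad 0<\underline\lambda\le\lambda_k\le\bar\lambda .
\end{equation}
Ferreira and Oliveira \cite{FO} analyzed it for convex $f$. Following the Euclidean work of Kaplan and Tichatschke \cite{KT}, Bento, Ferreira and Oliveira applied it to
\begin{equation}\label{max}
f(p)=\max_{\tau\in T}\varphi(p,\tau),
\end{equation}
with $T$ finite in \cite{BFO2} and $T$ any compact subset of $\R$ in \cite{BFO}. They proved that cluster points are stationary. To obtain convergence of the whole sequence they assumed, among other things, that $f$ is convex on a sublevel set.

The usual substitute for convexity is now the Kurdyka--\L{}ojasiewicz inequality. It holds for functions definable in an o-minimal structure \cite{Kur,BDLS}, and it forces bounded proximal sequences to converge, in $\R^n$ \cite{AB} and on manifolds \cite{BCO}. Some such hypothesis is needed. There are $C^\infty$ functions with bounded divergent gradient curves \cite{PM,AMA}, and convex functions for which the inequality fails \cite{BDLM}.

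For analytic or semialgebraic $\varphi$, this theory covers \eqref{max} when $T$ is a finite union of points and intervals. No other subset of the line is definable in an o-minimal structure. Sard theorems are known for countable compact index sets and for manifolds of indices \cite{BDD,BDDR}, but they do not give convergence of the iterates. For recent proximal methods in semi-infinite optimization, see \cite{BT}.

Our aim is to find exactly which of the index sets allowed in \cite{BFO} preserve convergence. We take $\varphi$ to be \emph{tame}, that is, $C^2$ and locally definable in a fixed polynomially bounded o-minimal structure. The only obstruction turns out to be a \emph{resonance}: an approximate relation, of a specific sign, among endpoints of gaps of $T$.

If $T$ has no resonance, every function \eqref{max} satisfies a \L{}ojasiewicz inequality above each of its values, and bounded proximal sequences converge to stationary points. If $T$ has a resonance, we construct a definable $C^2$ family on a Euclidean space and parameters $\lambda_k\in[1/2,2]$ for which the method oscillates forever, although its subproblems are strongly convex on a neighborhood of the initial sublevel set. In particular, a set with empty interior preserves convergence only if it is finite. On the other hand, removing the intervals $(a_j,a_j+2^{-j!})$, $j\ge3$, from $[0,1]$ preserves convergence for all analytic and all $C^2$ semialgebraic families if $a_j=2^{-j}$. It does not if $a_j=1/j$.

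The paper is organized as follows. Section \ref{s:not} fixes the notation, and Section \ref{s:tame} collects facts about tame families. Section \ref{s:res} introduces resonances and proves the lemma on which the positive result rests. The characterization is proved in Section \ref{s:main}. Section \ref{s:ex} contains examples.

\subsection{Notation and terminology}\label{s:not}

Manifolds are finite dimensional. The set $T\subset\R$ is nonempty and compact, and its \emph{gaps} are the components of $\R\setminus T$. The function $\varphi:M\times\R\to\R$ is of class $C^2$, and $f$ is given by \eqref{max}. An index $\tau\in T$ is \emph{active} at $p$ if $\varphi(p,\tau)=f(p)$. The Clarke subdifferential of $f$ is \cite[Section 2.8]{Cl}
\begin{equation}\label{danskin}
\partial^\circ f(p)=\conv\{\grad_p\varphi(p,\tau):\tau\text{ is active at }p\},
\end{equation}
and $p$ is \emph{stationary} if $0\in\partial^\circ f(p)$. A sequence satisfying \eqref{ppm} is a \emph{proximal sequence}. It obeys
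\begin{equation}\label{basic}
f(p^{k+1})+\frac{\lambda_k}{2}d^2(p^{k+1},p^k)\le f(p^k),\qquad
\lambda_k\exp^{-1}_{p^{k+1}}p^k\in\partial^\circ f(p^{k+1}).
\end{equation}
Since $\partial^\circ f$ has closed graph, its cluster points are stationary.

We will refer to the standing hypotheses of \cite{BFO}:
\begin{itemize}
\item[{\bf (H)}] $f$ is bounded below, $\{f\le f(p^0)\}$ lies in an open convex set $\Omega$, the fields $\grad_p\varphi(\cdot,\tau)$, $\tau\in T$, are $L$-Lipschitz on $\Omega$, and $L<\lambda_k$ for all $k$.
\end{itemize}
Under {\bf (H)} each subproblem is strongly convex on $\Omega$. Hence $p^{k+1}$ is the only point of $\Omega$ that satisfies the inclusion in \eqref{basic}.

\section{Tame families}\label{s:tame}

Fix an o-minimal structure $\mathcal S$ on the real field that is \emph{polynomially bounded}: each definable function of one variable is $O(t^N)$ at $+\infty$ for some $N$. The main examples are the semialgebraic sets and the globally subanalytic sets $\R_{\rm an}$. ``Definable'' means definable in $\mathcal S$ with real parameters.

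\begin{definition}
The $C^2$ family $\varphi$ is \emph{tame} if each point of $M$ has a closed coordinate ball $B$ around it such that $\varphi$ is definable on $B\times I$ for every compact interval $I$.
\end{definition}

An analytic family on an analytic manifold is tame for $\mathcal S=\R_{\rm an}$. Nothing is assumed about definability of $T$ or of the metric.

Let $\R^*$ be a nonprincipal ultrapower of $\R$, and let $T^*$ be the corresponding ultrapower of $T$. Definable sets and functions extend to $\R^*$, and first-order statements about them transfer. A \emph{model} is an elementary $\mathcal S$-substructure $K$ with $\R\subset K\subset\R^*$. We use the following standard facts; see \cite{vdD,DM,Mi,Pi}.
\begin{itemize}
\item[{\bf f1)}] If $K$ is a model and $a$ is a tuple in $\R^*$, the values at $a$ of the functions definable with parameters in $K$ form a model $K\langle a\rangle$.
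\item[{\bf f2)}] Call $u=(u_1,\dots,u_e)$ \emph{independent} if $u_i\notin\R\langle u_1,\dots,u_{i-1}\rangle$ for all $i$. Such a $u$ is interior to every definable set containing it. Every definable map $\psi$ is $C^2$ near $u$, and the rank of $D\psi(u)$ is the largest size of an independent subtuple of $\psi(u)$.
\item[{\bf f3)}] If $F$ is a function of one variable definable with parameters in a model $K$, there are $N\in\mathbb N$ and $C,b_1,\dots,b_l\in K$ such that $|F(z)|\le C(1+|z|^N+\sum_i|z-b_i|^{-N})$ for $z\ne b_1,\dots,b_l$.
\item[{\bf f4)}] Every closed definable subset of $\R^q$ is the zero set of a nonnegative definable $C^2$ function.
\end{itemize}

Given a positive infinitesimal $c\in\R^*$, put
\[
\Ob=\{z:|z|\le c^{-1/N}\text{ for all }N\in\mathbb N\},\qquad
\mf=\{z:|z|\le c^{1/N}\text{ for some }N\in\mathbb N\}.
\]
Then $\Ob$ is a convex subring with maximal ideal $\mf$, and its \emph{units} are the elements of $\Ob\setminus\mf$. A model contained in $\Ob$ will be called a \emph{section}. A section $K$ is a field, so $K\cap\mf=\{0\}$, and each positive element of $K$ exceeds all of $\mf$. The next statement belongs to the theory of van den Dries and Lewenberg \cite{DL}.

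\begin{proposition}\label{p:sec}
If $K$ is a section and $a\in\Ob\setminus(K+\mf)$, then $K\langle a\rangle$ is a section. Every section is contained in a section $K'$ with $\Ob=K'+\mf$.
\end{proposition}
\begin{proof}
For $b\in K$ the element $a-b$ is a unit, so {\bf f3} gives $K\langle a\rangle\subset\Ob$. For the second assertion, take a maximal section by Zorn's lemma.
\end{proof}

\section{Resonant index sets}\label{s:res}

\begin{definition}\label{d:res}
The set $T$ is \emph{resonant} if there are $q\ge1$, a definable $C^2$ function $P:\R^q\to\R$, signs $\eps_1,\dots,\eps_q\in\{-1,1\}$ and points $v^j\in T^q$ with $0<P(v^j)\to0$, such that for each $v=v^j$ and each $i$:
\begin{itemize}
\item[{\bf r1)}] the open interval between $v_i$ and $v_i+\eps_iP(v)$ does not meet $T$;
\item[{\bf r2)}] $|v_i-v_l|\ge P(v)$ for $l\ne i$;
\item[{\bf r3)}] $\eps_i\,\partial_iP(v)\ge0$.
\end{itemize}
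\end{definition}

Thus the $v_i$ are endpoints of gaps, and they nearly solve $P=0$. The error is at most the lengths of these gaps, and it cannot be reduced to first order by moving into them. A set with finitely many components is not resonant, because only finitely many tuples satisfy {\bf r1}.

\begin{proposition}\label{p:nd}
Every infinite compact set $T$ with empty interior is resonant, with $q\le2$ and $P$ a polynomial.
\end{proposition}
\begin{proof}
Suppose not. Testing with $P=\pm(t-t_0)/3$ and $P=(t_1-t_2)^2$ gives:
\begin{itemize}
\item[a)] for each $t_0$, only finitely many gaps $G$ satisfy $0<\dist(t_0,G)\le3|G|$;
\item[b)] only finitely many triples of successively adjacent gaps have lengths with $\delta_2^2\le\min\{\delta_1,\delta_3\}$.
\end{itemize}
Consider a chain of sufficiently short, successively adjacent gaps, with lengths $\delta_1,\delta_2,\dots$ and $\delta_1\ge\delta_2$. By b) and induction, $\delta_{j+1}<\delta_j^2$ for $j\ge2$. Hence $\sum_{j\ge2}\delta_j\le2\delta_1$. An infinite chain would therefore violate a) at its limit point.

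Let $T'\neq\emptyset$ be the set of accumulation points of $T$. As there is no infinite chain, each component of $\R\setminus T'$ contains finitely many points of $T$. So $T'$ has no isolated points, and it is nowhere dense. Every open interval meeting $T'$ thus contains the closures of arbitrarily short components $J$ of $\R\setminus T'$.

Let $G$ be a longest gap of $T$ in such a $J$. The right endpoint of $J$ is within $2|G|$ of $G$, and it is a limit from the right of points of $T'$. Hence, for every $N$, the points $t_0\in T'$ with $0<\dist(t_0,G)<3|G|$ for some gap shorter than $1/N$ form a dense open subset of $T'$. Baire's theorem contradicts a).
\end{proof}

The next lemma shows what the absence of resonances gives. Finitely many endpoints can be moved slightly \emph{into} their gaps so that all their approximate relations become exact.

\begin{lemma}\label{l:lift}
Suppose that $T$ is not resonant. Let $c>0$ be infinitesimal. Let $v_i\in T^*$ and $\eps_i\in\{-1,1\}$ be finitely many points and signs such that the open interval between $v_i$ and $v_i+\eps_ic^2$ misses $T^*$. Then there are a section $K$ with $\Ob=K+\mf$ and points $z_i\in K$ such that
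\[
z_i-v_i\in\mf,\qquad \eps_i(z_i-v_i)\ge0\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Go through the $v_i$ in order, and keep $v_i$ if it does not lie in $\R\langle\text{points already kept}\rangle+\mf$. This produces an independent tuple $u$ of length $e$, possibly empty. By Proposition \ref{p:sec}, $K_0=\R\langle u\rangle$ is a section. By construction there are definable functions $\psi_i$ with $v_i-\psi_i(u)\in\mf$.

By {\bf f1} and {\bf f2}, every definable set containing $u$ contains a ball around $u$ with positive radius in $K_0$. It therefore contains $u+\mf^e$. Likewise, the first two derivatives of a definable function $\psi$ are bounded on such a ball by an element of $K_0$. So $\psi(u')-\psi(u)\in\mf$ for $u'\in u+\mf^e$, and $\R\langle u'\rangle$ is a section too. Put
\[
\mu(u')=\max_i\eps_i\big(v_i-\psi_i(u')\big)\in\mf,\qquad u'\in u+\mf^e .
\]
If $\mu(u')\le0$ for some $u'$, take $z_i=\psi_i(u')$ and extend $\R\langle u'\rangle$ by Proposition \ref{p:sec}. We now assume that $\mu>0$ on $u+\mf^e$, and we produce a resonance.

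By transfer, $\mu(u')+|u'-u|^2$ attains its minimum on the closed ball of radius $2\sqrt{\mu(u)}$ around $u$. Since $\mu>0$, a minimizer $u'$ is interior. Let $\mu'=\mu(u')$, and let $A$ be the set of indices attaining this maximum. By the first-order condition, some convex combination of the vectors $\eps_i\nabla\psi_i(u')$, $i\in A$, equals $2(u'-u)$. Thus the distance from $0$ to $\conv\{\eps_i\nabla\psi_i(u):i\in A\}$ lies in $K_0\cap\mf$, and so it is zero.

Choose a minimal subset of $A$ with this property, and relabel it $\{1,\dots,q\}$. Then
\begin{equation}\label{circ}
\sum_{i=1}^q\beta_i\eps_i\nabla\psi_i(u)=0,\qquad \beta_i>0 .
\end{equation}
By minimality, this is the only linear relation among these gradients up to a factor, and any $q-1$ of them are linearly independent. (If $e=0$, then $q=1$.)

Write $\psi=(\psi_1,\dots,\psi_q)$, $z=\psi(u)$ and $v=(v_1,\dots,v_q)$. By {\bf f2}, the tuple $(z_2,\dots,z_q)$ is independent and $z_1=F(z_2,\dots,z_q)$ for a definable $F$, which is a real constant if $q=1$. The function
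\[
P_0(t)=\eps_1\big(t_1-F(t_2,\dots,t_q)\big)
\]
is $C^2$ on a bounded open definable set $U$ containing $z$, and hence containing $z+\mf^q$. The identity $P_0\circ\psi=0$ holds at $u$, hence on $u+\mf^e$. Differentiating it and comparing with \eqref{circ} gives $\eps_i\partial_iP_0(z)=\beta_i/\beta_1>0$. These numbers lie in $K_0$, so $\eps_i\partial_iP_0$ is a positive unit throughout $z+\mf^q$. Since $v_i=\psi_i(u')+\eps_i\mu'$ for $i\le q$, the mean value theorem shows that $P_0(v)$ is $\mu'$ times a positive unit.

We next make $P_0$ globally $C^2$. By {\bf f4}, take a definable $C^2$ function $\rho\ge0$ with $\{\rho>0\}=U$. Polynomial boundedness bounds $P_0$ and its first two derivatives on $U$ by $C\rho^{-N}$. So $P_1=\rho^{N+3}P_0$, extended by zero, is $C^2$ on $\R^q$. As $\rho(v)$ is a unit and $P_0(v)\in\mf$, we have $\eps_i\partial_iP_1(v)>0$ and $0<P_1(v)\le\sqrt{\mu'}$. A high enough power $P$ of $P_1$ then satisfies
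\[
0<P(v)\le\min\{\mu',c^2\},\qquad \eps_i\partial_iP(v)>0 .
\]
This gives {\bf r1} and {\bf r3} at $v$.

For {\bf r2}, let $i\ne l$. If $v_i-v_l\notin\mf$, then $|v_i-v_l|>c$. Otherwise $z_i=z_l$, so $\psi_i=\psi_l$ on $u+\mf^e$. Minimality then forces $q=2$ and $\eps_i=-\eps_l$, whence $|v_i-v_l|=2\mu'$. So {\bf r2} holds in both cases.

Since $P(v)$ is infinitesimal, \L{}o\'s's theorem yields real tuples that satisfy {\bf r1}--{\bf r3} with arbitrarily small positive values of $P$. Thus $T$ is resonant, a contradiction.
\end{proof}

\section{Proximal Point Method for Tame Families}\label{s:main}

This section proves the following theorem. Resonance and tameness refer to the same structure $\mathcal S$.

\begin{theorem}\label{main}
For a nonempty compact set $T\subset\R$, the following are equivalent.
\begin{itemize}
\item[i)] $T$ is not resonant.
\item[ii)] For every Hadamard manifold $M$, tame family $\varphi$ and point $\bar p\in M$, there are $\alpha\in(0,1)$ and a neighborhood $V$ of $\bar p$ such that
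\begin{equation}\label{loj}
\|w\|\ge\big(f(p)-f(\bar p)\big)^\alpha\quad\text{whenever }p\in V,\ f(p)>f(\bar p),\ w\in\partial^\circ f(p).
\end{equation}
\item[iii)] For every Hadamard manifold and tame family, each proximal sequence with a cluster point has finite length and converges to a stationary point.
\item[iv)] For every $n$ and every definable $C^2$ family on Euclidean $\R^n$, each bounded proximal sequence satisfying {\bf (H)} with $\lambda_k\in[1/2,2]$ converges.
\end{itemize}
If $T$ has a resonance with $q$ variables, then iv) fails for $n=2q+3$.
\end{theorem}

Taking $\mathcal S$ semialgebraic and using Proposition \ref{p:nd}, we obtain:

\begin{corollary}
For every infinite compact $T\subset\R$ with empty interior, some semialgebraic $C^2$ family on $\R^n$, $n\le7$, has a bounded divergent proximal sequence satisfying {\bf (H)}.
\end{corollary}

\begin{remark}
The condition $f(p)>f(\bar p)$ in \eqref{loj} is essential. Take $\varphi(x,\tau)=-(x-\tau)^2$ and any $T$ with infinitely many gaps. The midpoints of the gaps are stationary, and their values tend to $0$ from below. So the two-sided inequality fails at their accumulation points. Moreover $\{f=0\}=T$, so $f$ is definable in no o-minimal structure.
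\end{remark}

The proof is divided into three lemmas.

\begin{lemma}\label{l:loj}
Statement i) implies statement ii).
\end{lemma}
\begin{proof}
We work in a coordinate ball $B\subset\R^n$ around $\bar p$, with $f(\bar p)=0$. Let $I$ be a compact interval containing $T$ in its interior.

If \eqref{loj} fails, there are $x^k\to\bar p$ and $w^k\in\partial^\circ f(x^k)$ with $c_k=f(x^k)>0$ and $\|w^k\|<c_k^{1-1/k}$. Apply \eqref{danskin} and Carath\'eodory's theorem, and pass to $\R^*$. We get $x$, a positive infinitesimal $c$, indices $\tau_0,\dots,\tau_n\in T^*$ and convex weights $\beta_0,\dots,\beta_n$ such that
\begin{equation}\label{Z1}
\varphi(x,\tau_i)=c\ \text{ for all }i,\qquad\Big|\sum_i\beta_i\nabla_x\varphi(x,\tau_i)\Big|\le\omega c,
\end{equation}
where $\omega\in\Ob$. Also $\varphi(x,\cdot)\le c$ on $T^*$.

Let $J=\{i:|\partial_\tau\varphi(x,\tau_i)|>c\}$, and for $i\in J$ let $\eps_i$ be the sign of this derivative. Since $\partial_\tau^2\varphi$ is bounded, $\varphi(x,\cdot)>c$ strictly between $\tau_i$ and $\tau_i+\eps_ic^2$. So this interval misses $T^*$. Lemma \ref{l:lift} provides a section $K$ with $\Ob=K+\mf$, and $z\in K^{n+1}$ with $z-\tau\in\mf^{n+1}$, such that
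\begin{equation}\label{Z2}
\begin{aligned}
&|\partial_\tau\varphi(x,\tau_i)|\le c&&(i\notin J),\\
&\eps_i\partial_\tau\varphi(x,\tau_i)\ge0,\quad\eps_i(z_i-\tau_i)\ge0&&(i\in J).
\end{aligned}
\end{equation}
Enlarging $\omega$, we may assume $\omega\in K$.

Now treat $\omega$ and $z$ as parameters. Let $Z(\omega,z)$ be the set of all $(x,\tau,\beta,c)$ satisfying \eqref{Z1} and \eqref{Z2}, with $x\in B$, $\tau\in I^{n+1}$, $\beta$ in the unit simplex and $c>0$. This family is definable, and it does not involve $T$.

We claim that, for real parameters, the closure of $Z(\omega,z)$ has no point with $c=0$ and $\tau=z$. Otherwise, curve selection gives a definable $C^1$ curve in $Z(\omega,z)$, parametrized by $0<s<s_0$, that tends to such a point as $s\downarrow0$. Shrinking $s_0$, we may take its coordinates bounded and monotone, so it has finite length. For $i\in J$, the last condition in \eqref{Z2} gives $\eps_i\dot\tau_i\le0$. Differentiating $\varphi(x,\tau_i)=c$ and averaging with the weights $\beta_i$, we obtain
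\[
\dot c=\Big\langle\sum_i\beta_i\nabla_x\varphi(x,\tau_i),\dot x\Big\rangle+\sum_i\beta_i\partial_\tau\varphi(x,\tau_i)\dot\tau_i\le c\,\big(\omega|\dot x|+|\dot\tau|\big).
\]
Hence $\log c$ stays bounded below as $s\downarrow0$, which is absurd.

The claim is a first-order statement, so it holds in $K$. But our point of $Z(\omega,z)$ is congruent modulo $\mf$ to a point with coordinates in $K$ that has $c=0$ and $\tau=z$. Their distance is less than every positive element of $K$. As $K$ is an elementary substructure, the second point lies in the closure of $Z(\omega,z)$ computed in $K$. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:conv}
Statement ii) implies statement iii).
\end{lemma}
\begin{proof}
This is the argument of \cite{AB,BCO}, which uses only the one-sided inequality. Let $\bar p$ be a cluster point, $e_k=f(p^k)-f(\bar p)$ and $a_k=d(p^{k+1},p^k)$. By \eqref{basic}, $e_k\downarrow0$ and $a_k\to0$. If some $e_k$ vanishes, the sequence is eventually constant. Otherwise, $p^k\in V$ implies $e_k^\alpha\le\bar\lambda a_{k-1}$, and so
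\[
e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\ge(1-\alpha)\frac{e_k-e_{k+1}}{e_k^\alpha}\ge\frac{a_k^2}{Ca_{k-1}},\qquad C=\frac{2\bar\lambda}{(1-\alpha)\underline\lambda}.
\]
Therefore $2a_k\le a_{k-1}+C(e_k^{1-\alpha}-e_{k+1}^{1-\alpha})$. As long as $p^j,\dots,p^l\in V$, summation gives $\sum_{k=j}^la_k\le a_{j-1}+Ce_j^{1-\alpha}$. For $j$ large with $p^j$ close to $\bar p$, induction shows that the sequence stays in $V$ from then on. It thus has finite length and converges to $\bar p$.
\end{proof}

For the converse we use two blocks of variables. One block travels to the origin along a ray that encodes a resonant tuple $v^j$. On the way it drives an extra coordinate $y$ from $0$ to $1$ and back, while the gaps at $v^j$ hold it on the ray. A few choices of $\lambda_k$ then place the other block on the ray of a later tuple, and the blocks exchange roles.

\begin{lemma}\label{l:div}
If $T$ has a resonance with $q$ variables, then iv) fails for $n=2q+3$.
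\end{lemma}
\begin{proof}
Let $P,\eps_i,v^j$ be as in Definition \ref{d:res}, and put $c_j=P(v^j)$. After passing to a subsequence and translating $T$, we may assume $v^j\to v^\infty$ with $v^\infty_1\ne0$. Let $n_j$ and $n_\infty$ be the unit vectors along $(v^j,1)$ and $(v^\infty,1)$. Choose $\tau_-<\tau_0<\tau_+$ in $T$, different from the coordinates of $v^\infty$, and put $Q(\tau)=(\tau-\tau_-)(\tau-\tau_0)(\tau-\tau_+)$. Only large $j$ are used, and all constants are independent of $j$.

\medskip\noindent{\it Step 1: the family.}
For $\zeta=(x,s)\in\R^q\times\R$, $\zeta\ne0$, write
\[
r=|\zeta|,\qquad t=x/s,\qquad u=u(\zeta)=\chi(\zeta)P(t)/r .
\]
Here $\chi$ is a semialgebraic $C^2$ cutoff that is constant on rays, equals $1$ near $n_\infty$ and vanishes near $\{s=0\}$. On the ray of $n_j$ we have $t=v^j$ and $u=c_j/r$. By homogeneity, $\nabla u=O(r^{-2})$ and $\nabla^2u=O(r^{-3})$.

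Choose piecewise polynomial $C^2$ functions $b,g,\gamma,Y:\R\to[0,1]$ and $G:\R\to\R^{q+1}$ as follows.
\begin{itemize}
\item $b=0$ on $(-\infty,2]$, $b=1$ on $[9,\infty)$, $0\le b'\le1$, and $b'>0$ on $[3,8]$.
\item $g$ is supported in $[3,6]$ and equals $1$ on $[4,5]$.
\item $\gamma$ is supported in $[1,10]$ and equals $1$ on $[2,9]$.
\item $Y$ is supported in $[4,5]$. It rises monotonically to $1$, equals $1$ on an interval, and returns monotonically to $0$.
\item $G$ is supported in $[\frac12,q+\frac32]$, and $G(U)=(U-l)e_l$ for $|U-l|\le\frac18$, $l=1,\dots,q+1$, where $e_l$ is the $l$-th basis vector.
\end{itemize}
Let $m=2q+12$, $a=m(1+b(7))-7b'(7)$ and $U=(u-7)/(7ar^{m-2})$. Let $\eta(r)\in[0,1]$ be a piecewise polynomial $C^2$ cutoff, equal to $1$ near $0$ and with small support. Define
\begin{align*}
H(\zeta,\zeta')&=r^m(1+b(u))+r^{m-1}g(u)|\zeta'|^2+r^{3m}\eta(r)\langle G(U),\zeta'\rangle,\\
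W(\zeta,y,\tau)&=r^5\gamma(u)\Big[(\tau-\tau_0)(y-Y(u))-Q(\tau)^2\prod_{i=1}^q(\tau-t_i)\Big(\tau-t_i-\frac{\eps_ir}3\Big)\Big].
\end{align*}
Both are set to $0$ at $\zeta=0$, and $W=0$ wherever $\gamma(u)=0$. For $p=(\zeta,\zeta',y)\in\R^{2q+3}$ put
\begin{align*}
h(p)&=H(\zeta,\zeta')+H(\zeta',\zeta)+(y^2-1)_+^3,\\
\varphi(p,\tau)&=h(p)+W(\zeta,y,\tau)+W(\zeta',y,\tau).
\end{align*}

For small $r$, on the support of $G(U)$, we have $\nabla U=O(r^{-m})$ and $\nabla^2U=O(r^{-m-1})$. Hence all derivatives of $H$ and $W$ of order at most two are $O(r)$, locally uniformly in the other variables. So $\varphi$ is definable and $C^2$, and its Hessian in $p$ vanishes on the segment $S=\{\zeta=\zeta'=0,\ |y|\le1\}$. If the support of $\eta$ is small enough, then
\[
f\ge\varphi(\cdot,\tau_0)=h\ge\tfrac12\big(|\zeta|^m+|\zeta'|^m\big)+(y^2-1)_+^3 .
\]
Thus $S$ is the set of minimizers, and the sublevel sets shrink to $S$. Consequently {\bf (H)} holds with $L<1/2$ on a bounded convex neighborhood $\Omega$ of $S$, for every $p^0$ close enough to $S$. To certify a step in $\Omega$, it suffices to check the inclusion in \eqref{basic}.

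\medskip\noindent{\it Step 2: a criterion for proximal steps.}
Call a small block $\zeta'\ne0$ \emph{idle} if $u(\zeta')\notin[1,10]$. Near an idle block, $W(\zeta',y,\tau)=0$ and $H(\zeta',\zeta)=\kappa|\zeta'|^m$. Here $\kappa=1$ if $u(\zeta')<1$, and $\kappa=2$ if $u(\zeta')>10$.

Consider $p_-=(r_-n_j,\zeta'_-,y_-)$ and $p=(rn_j,\zeta',y)$, where $\zeta'$ is idle, $u=c_j/r$ and $y=Y(u)$. Regard $H$ as a function of independent variables $r,u,\zeta'$. For $\lambda\in[1/2,2]$ set
\[
D=H_r-\frac urH_u,\qquad\nu=\lambda(y_--y),\qquad E=H_u-\nu Y'(u).
\]
We claim that $\lambda(p_--p)\in\partial^\circ f(p)$ provided that
\begin{equation}\label{step}
\lambda(r_--r)=D+\frac ur\,\nu Y'(u),\qquad\lambda(\zeta'_--\zeta')=\nabla_{\zeta'}h(p),
\end{equation}
and
\begin{equation}\label{size}
0\le E=O(r^m),\qquad\nu=O(r^{m-2}),\qquad E=\nu=0\ \text{ if }u\notin[2,9].
\end{equation}

Indeed, $\nabla u=-(u/r)n_j+r^{-1}\sum_i\partial_iP\,\nabla t_i$. So \eqref{step} says that
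\begin{equation}\label{need}
\lambda(p_--p)=\nabla h+\nu\nabla(y-Y(u))-\frac Er\sum_i\partial_iP(v^j)\nabla t_i .
\end{equation}
If $\gamma(u)\ne0$, then $r\le c_j$, and by {\bf r1} the product in $W$ is nonnegative on $T$. Hence, in all cases, $f(p)=h(p)$ and the indices $\tau_0,\tau_\pm,v^j_i$ are active. The gradient at $\tau_0$ is $\nabla h$, which settles the case $u\notin[2,9]$.

Let $u\in[2,9]$. The gradient at $\tau=\tau_\pm$ is
\[
\nabla h+r^5(\tau-\tau_0)\nabla(y-Y(u)).
\]
The gradient at $\tau=v^j_i$ is the same expression minus $\eps_i\sigma_i\nabla t_i$, where $\sigma_i\ge r^{2q+4}/C$ by {\bf r2}. Give $v_i^j$ the weight $E\,\eps_i\partial_iP(v^j)/(r\sigma_i)$. This weight is $O(r^7)$, and it is nonnegative by {\bf r3}. A further weight of size $O(r^7)$ on $\tau_+$ or $\tau_-$ adjusts the coefficient of $\nabla(y-Y(u))$ to $\nu$. Putting the remaining weight on $\tau_0$ gives \eqref{need} and proves the claim.

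\medskip
Call $p=(rn_j,\zeta',0)$ \emph{ready at level $j$} if $c_j/r\in[1/2,1)$, $u(\zeta')>10$ and $|\zeta'|\le r$. Such points exist: take $\zeta'$ very short on the ray of $n_j$. Starting from a ready point, we will reach in finitely many steps a point that is ready at a level $j'>j$, with the blocks exchanged. Write $c=c_j$.

\medskip\noindent{\it Step 3: the excursion of $y$.}
Use $\lambda=1$ until $u$ first exceeds $6$. In this range $G(U)=0$, and the second equation of \eqref{step} reads
\begin{equation}\label{kill}
\zeta'_-=\big(1+2m|\zeta'|^{m-2}+2r^{m-1}g(u)\big)\zeta'.
\end{equation}
It determines $\zeta'$ continuously in terms of $r$. This block shrinks along its ray, so it stays idle and is $O(r)$. Consequently $r^{m-1}\le D\le3mr^{m-1}$. Also $0\le H_u=O(r^m)$, because $r^mb'$ dominates $r^{m-1}g'|\zeta'|^2$.

For $r\in[r_--4mr_-^{m-1},r_-]$, the change in $u$ is $O(r^{m-2})$. So $\nu=O(r^{m-2})$, and the plateau of $Y$ ensures $\nu Y'(u)\le0$. The intermediate value theorem now solves the first equation of \eqref{step} in this interval. At the solution, $-(u/r)\nu Y'(u)\le D$, so \eqref{size} holds.

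The radii cannot converge within this range, since \eqref{step} would then give $D\to0$. So $u$ passes $6$. As its increments are small, some iterate has $y=1$.

Let $N$ be the number of iterates with $u\in[4,5]$. The corresponding increments of $y$ have total size at least $1$. By \eqref{basic}, the sum of their squares is $O(c^m)$. Hence $N\ge c^{-m}/C$. Applying \eqref{kill} to these steps, we end with $y=0$ and
\begin{equation}\label{tiny}
|\zeta'|\le e^{-1/(Cc)} .
\end{equation}

\medskip\noindent{\it Step 4: reaching $u=7$.}
From now on $y=\nu=0$. Up to $u=7$, the radial equation is
\[
\lambda(r_--r)=r^{m-1}\big(m(1+b(u))-ub'(u)\big).
\]
For constant $\lambda\in[1/2,2]$, this recursion needs $(1+o(1))\lambda N_0$ steps to pass $u=7$, where $N_0$ does not depend on $\lambda$ and tends to $\infty$ as $c\to0$. By continuity in $\lambda$, some choice lands exactly on $u=7$ after $\lfloor N_0\rfloor$ steps. The other block keeps shrinking, so its value $\xi$ at that moment satisfies \eqref{tiny}.

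\medskip\noindent{\it Step 5: aiming the other block.}
Let $\bar r=c/7$, and take $j'>j$ with $c_{j'}<\bar r^{3m+1}$. Put $U_0=0$ and $U_{q+2}=q+2$, and let $U_l\in[l-\frac18,l+\frac18]$ be unknowns for $1\le l\le q+1$. Let $r_l$ be the radius near $\bar r$ at which $U=U_l$ on the ray of $n_j$. Then
\[
r_{l-1}-r_l=(1+o(1))\,a\bar r^{m-1}(U_l-U_{l-1}).
\]
Starting from $\zeta'_{q+2}=\bar r^{3m+1}n_{j'}$, define backwards, for $l=q+2,\dots,1$,
\[
\lambda_l=\frac{D(r_l,\zeta'_l)}{r_{l-1}-r_l},\qquad
\zeta'_{l-1}=\zeta'_l+\frac{m|\zeta'_l|^{m-2}\zeta'_l+r_l^{3m}G(U_l)}{\lambda_l}.
\]
Inductively, $\zeta'_l=O(\bar r^{3m})$ and $D(r_l,\zeta'_l)=(1+o(1))a\bar r^{m-1}$. So
\[
\lambda_l=\frac{1+o(1)}{U_l-U_{l-1}}\in[1/2,2].
\]
By \eqref{tiny}, the $l$-th coordinate of $\zeta'_0-\xi$ is $\bar r^{3m}\big((U_l-l)/\lambda_l+o(1)\big)$, uniformly in the unknowns and in $j'$. It has opposite signs on the faces $U_l=l\pm\frac18$. By the Poincar\'e--Miranda theorem, we can choose the unknowns so that $\zeta'_0=\xi$.

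We check that the new blocks are idle with $\kappa=1$. Let $1\le l\le q$. The first $l$ steps only contract the last coordinate, so that coordinate of $\zeta'_l$ is at most $|\xi|$ in size. The later steps only contract the first coordinate, so that coordinate of $\zeta'_l$ is at least $\bar r^{3m+1}/C$ in size. By \eqref{tiny}, $\chi(\zeta'_l)=0$ and $u(\zeta'_l)=0$. The last two blocks lie on the ray of $n_{j'}$ and have $u<1$.

Thus \eqref{step} holds. So does \eqref{size}, since $E=H_u=(1+o(1))b'(7)r^m$.

\medskip\noindent{\it Step 6: exchanging the blocks.}
Continue with $\lambda=1$. Now $G(U)=0$. As long as $u(\zeta')<1$, the blocks shrink independently along their rays, and their norms do not depend on $j'$. Eventually $u(\zeta)>10$. The two norms then follow
\[
\rho_{k-1}=\rho_k+m\kappa\rho_k^{m-1},
\]
with $\kappa=2$ for $\zeta$ and $\kappa=1$ for $\zeta'$. Since $\rho_k\sim(m(m-2)\kappa k)^{-1/(m-2)}$, we have $|\zeta|\le|\zeta'|$ from some time on.

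Choose $j'$ in Step 5 so large that $u(\zeta')<1/2$ at that time. Continuing until $u(\zeta')\in[1/2,1)$, we reach a point that is ready at level $j'$ with the blocks exchanged.

Since $\varphi$ is symmetric in the blocks, Steps 3--6 can be repeated indefinitely. The resulting proximal sequence is bounded. It has infinitely many terms with $y=0$ and infinitely many with $y=1$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{main}}
Lemmas \ref{l:loj} and \ref{l:conv} give i) $\Rightarrow$ ii) $\Rightarrow$ iii). Statement iv) is a special case of iii). Lemma \ref{l:div} gives iv) $\Rightarrow$ i) and the last assertion. \qed

\section{Examples}\label{s:ex}

The first example shows that the lengths of the gaps do not decide convergence. Let $\delta_j=2^{-j!}$, $b_j=a_j+\delta_j$ and $T=[0,1]\setminus\bigcup_{j\ge3}(a_j,b_j)$.

\begin{proposition}
Let $\mathcal S$ be the semialgebraic structure or $\R_{\rm an}$. Then $T$ is resonant if $a_j=1/j$, and it is not resonant if $a_j=2^{-j}$.
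\end{proposition}
\begin{proof}
Let $a_j=1/j$. For each $N$, the ratios $a_j/b_l$ with $j,l\ge N$ are dense in $(2,3)$. By Baire's theorem, some $\omega\in(2,3)$ satisfies
\[
0<a_j-\omega b_l<\min\{\delta_j,\delta_l\}
\]
for arbitrarily large $j$ and $l$. This is a resonance with $P=t_1-\omega t_2$, $v=(a_j,b_l)$ and signs $(1,-1)$.

Let $a_j=2^{-j}$. It suffices to treat $\R_{\rm an}$. A resonance would give a tuple $v$ in $T^*$ satisfying {\bf r1}--{\bf r3}, with $P(v)$ positive and infinitesimal. Its entries are $0$, $1$, or endpoints $a_j,b_j$ with hyperinteger indices. The largest index $J$ is infinite. Put $c=\delta_J$, so that $P(v)\le c$ by {\bf r1}.

Let $K$ be the model generated by the $a_j$ for all indices that occur, and by the $\delta_j$ for those with $j<J$. These generators are powers of $2$, and they are units of $\Ob$. Choose among them a maximal subset, of size $e$, whose archimedean classes are multiplicatively independent. A power of $2$ that is neither infinite nor infinitesimal is real, so this subset already generates $K$. By the valuation inequality for $\R_{\rm an}$ \cite{vdD2}, the group of archimedean classes of a model generated by $e$ elements has rational rank at most $e$. Hence every positive element of $K$ is comparable to a product of rational powers of the generators. So $K$ is a section.

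If $b_J$ is not an entry of $v$, then $P(v)\in K\cap\mf=\{0\}$, which is impossible. So $v_i=b_J$ for exactly one $i$, by {\bf r2}, and $\eps_i=-1$. Let $R(s)$ be the value of $P$ when this entry is replaced by $a_J+s$. Then $R(0)\in K\cap\mf=\{0\}$ and $R(c)>0$. By o-minimality, $R'$ has constant sign on an interval $(0,s_0)$ with $0<s_0\in K$, and this interval contains $c$. Thus $\partial_iP(v)=R'(c)>0$, contrary to {\bf r3}.
\end{proof}

For a geometric sequence of indices, divergence occurs already for a polynomial on the plane. It then needs no tuning of the parameters or of the starting point.

\begin{proposition}\label{p:plane}
Let $T=\{0\}\cup\{4^{-j}:j\ge0\}$. There is a polynomial $\varphi$ on $\R^2\times\R$, with $f$ coercive, that has the following property. For any bounds $\underline\lambda\le\bar\lambda$, all proximal sequences starting in a certain nonempty open set are bounded and divergent.
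\end{proposition}
\begin{proof}
Put
\begin{align*}
B(u,y)&=1-uy+y^2/16-K(u^2-1)^2,\\
\varphi(s,y,\tau)&=s^6+2\cdot5^6\,\tau^6B(s/\tau-3,y).
\end{align*}
Then $\varphi$ is a polynomial and $\varphi(s,y,0)=s^6$. The indices $0$ and $1$ show that $f$ is coercive. Take $K$ so large that $B\ge0$ and $|y|\le3$ imply $0.9\le|u|\le1.1$.

In the half-strip $s>0$, $|y|\le3$, an index $\tau\ne0$ can be active only if $s/\tau\in[1.9,2.1]\cup[3.9,4.1]$. So at most one such index is active, and for it $\partial_yB=-u+y/8\neq0$. By \eqref{danskin}, the half-strip has no stationary point. Moreover, $s^6\le f\le Cs^6$ there, and $f=s^6$ when $s\in[4.5\tau,5\tau]$ for some $\tau\in T$.

Start with $|y|<2$ and $s>0$ small. By \eqref{basic}, $s$ stays small and each step has length $O(s^3)$. A step can increase $y$ only if an index with $u\in[0.9,1.1]$ is active at the new point, and then $B\ge0$ forces $y<2$. Decreases are symmetric. By induction, $|y_k|<2$ and $s_k>0$ for all $k$. Cluster points are stationary, so $s_k\to0$ and $s_{k+1}/s_k\to1$.

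For each small $\tau\in T\setminus\{0\}$, some iterate therefore has $s\in[4.5\tau,5\tau]$. From then on $f\le(5\tau)^6$, which gives $B(s/\tau-3,y)\le1/2$. Later iterates have $u=1+o(1)$ and $u=-1+o(1)$ as $\tau\to0$. At these iterates $y\ge1/2-o(1)$ and $y\le-1/2+o(1)$, respectively.
\end{proof}

\section{Final Remarks}

For tame families, Theorem \ref{main} identifies the index sets on which the proximal point method converges without the local convexity assumed in \cite{BFO}. The limit is stationary, and it need not be a minimizer. O-minimality of the objective is not necessary, because the method only visits values above its limit.

Two restrictions of the converse should be noted. The family in Lemma \ref{l:div} is definable and $C^2$, but not analytic. Also, its parameters $\lambda_k$ are chosen along the sequence. Proposition \ref{p:plane} removes both restrictions for one resonant set, and we do not know whether they can be removed for all of them.

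The assumption $T\subset\R$ is used in Lemma \ref{l:lift}, where the direction into a gap is one of two signs. We do not know the corresponding characterization for index sets in higher dimension.

\end{document}
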